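\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\xq}{x_{\mathsf{query}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bf On the Number of Feed-Forward Neurons in Nonlinear In-Context Learning:\\ Learning Costs at Most Five Times Computing}
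\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can learn a nonlinear function from the examples in a prompt, and when attention is linear, this ability comes from the feed-forward layers.
Kernel-based constructions use these layers to list a basis of features, so their size grows with the dimension of the span of the targets.
We determine, up to a constant factor, how many feed-forward neurons are actually needed.
Consider Transformers with linear attention and bilinear feed-forward layers, and any light-tailed prior on polynomials.
We prove that the least number of neurons permitting arbitrarily small loss lies between $K$ and $5K$, where $K$ is the number needed to approximate a single target \emph{that is known in advance}.
The upper bound extends to teacher networks of any depth with any analytic activation, including SwiGLU.
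It rests on the fact that one gradient at a random initialization, together with one further number, identifies almost every teacher.
This result does not restrict the number of attention layers, but for linear function classes we obtain the factor $5$ with a Transformer of polynomial size.
We then show that a fixed Transformer whose loss vanishes on long prompts must pay for the whole linear span of its targets.
Finally, we give a version for prompts of polynomial length and targets that small networks only approximate.
\end{abstract}

\section{Introduction}

A Transformer performs \emph{in-context learning} (ICL) when it predicts $f(\xq)$ from a prompt $(x_1,f(x_1),\dots,x_n,f(x_n),\xq)$ with its weights held fixed.
Trained Transformers do this for linear functions, and also for nonlinear classes such as small neural networks~\citep{garg}.
The linear case has a simple explanation, since a layer of linear self-attention (LSA) can take a gradient step on a least-squares objective~\citep{vonoswald,ahn}.

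Sun, Jadbabaie and Azizan~\citep{sun} showed that the nonlinear case depends on the feed-forward layers.
No stack of LSA layers beats a linear predictor, whereas a bilinear feed-forward layer can produce polynomial features on which attention then regresses.
They proved that a single block must be wide enough to hold every feature, and that a deep model can spread the features over many narrow blocks.
Depth does not reduce the total cost of this mechanism, because each feature is still the output of some neuron.
It uses order $d^p$ neurons for polynomials of degree $p$ in $d$ variables, and no finite number suffices when the targets span an infinite-dimensional space.

This leaves a basic question: \emph{which property of a task determines how many feed-forward neurons are needed to learn it in context?}
We show that it is the size of the smallest network for one target.
Up to a factor of $5$, a Transformer that must infer the target needs no more neurons than a network that has been told the target.

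\subsection{Our contributions}

We work in the architecture of~\citep{sun} and count neurons over all feed-forward layers.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove the characterization (Theorem~\ref{thm:main}).
It holds for every light-tailed prior on polynomials, with no assumption of linearity, genericity or identifiability of the weights.
The upper bound also holds for teacher networks with any analytic activation: $k$ neurons in $h$ layers are learned by $5k$ neurons in $3h$ layers.
\item In Section~\ref{sec:linear}, we make the construction efficient for linear classes.
If each function in the class has its own $k$-neuron network, then $5k$ neurons, width $d+O(k)$ and $O(k^2)$ blocks reproduce the kernel predictor of~\citep{sun} exactly (Theorem~\ref{thm:linear}).
\item In Section~\ref{sec:span}, we characterize the cost of one fixed Transformer whose loss tends to zero as the prompt grows.
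It is governed by the hardest function in the span of the targets (Theorem~\ref{thm:span}).
For all polynomials of degree $p$, both costs are $\Theta(d^{\lceil p/2\rceil})$.
For a single ridge function of degree $p$, they are $O(\log p)$ and $\Theta(d^{\lceil p/2\rceil})$.
\item In Section~\ref{sec:finite}, we treat finite prompts and nonzero approximation error.
A Transformer with $\widetilde O((k+d)\sqrt h/\varepsilon)$ neurons comes within $\varepsilon$ of the best network with a given architecture of $k$ neurons in $h$ layers (Theorem~\ref{thm:finite}).
\end{itemize}
These are results on expressivity in exact arithmetic, and we make no claim about training.
Theorems~\ref{thm:main} and~\ref{thm:finite} do not bound the number of attention layers.

\subsection{Related works}

Many analyses of nonlinear ICL use feed-forward layers as a fixed feature map followed by linear regression~\citep{guo,kimsuzuki,kimminimax,sun}.
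Others simulate gradient descent on an inner network~\citep{bai,panigrahi,wu}, which does not by itself guarantee that the target is reached.
Feature learning from the prompt has been studied for single-index targets~\citep{nishikawa,gu}.
Raj and Reddy~\citep{raj} describe feed-forward layers as choosing statistics of the prompt and then decoding them.
Our constructions have this shape too, but their theory constrains communication between tokens, while we constrain neurons.
The closest lower bounds are those of~\citep{sun}, for models with no neurons and for a single block.
To our knowledge, no earlier result gives matching bounds on the number of neurons for general tasks.

Our lower bounds use that attention is linear and that the examples do not attend to the query.
Nonlinear attention can build features itself~\citep{cheng,hsu}, and without the mask a model can fit locally around the query~\citep{ching}.

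Several ingredients come from elsewhere.
Linear attention is known to act as a context-dependent weight matrix~\citep{schlag} and to have the same form as a gradient update of a linear layer~\citep{irie}.
Counting bilinear neurons is counting nonscalar multiplications in algebraic complexity~\citep{bcs}.
From that area we use the cheap gradient of Baur and Strassen~\citep{baur} and the square-root splitting of monomials~\citep{paterson,lovett}.
Encoding a sample by power sums is as in~\citep{zaheer}.
Finally, about as many \emph{unconstrained} generic measurements as parameters are known to identify a model~\citep{sontag,baranski}.
Computing such measurements one at a time would cost at least a neuron per parameter.
Our identification lemma uses structured measurements whose total cost is proportional to the number of neurons.

\section{Problem Setting}

\subsection{In-context learning}

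A task consists of an input distribution $\mu$ on $\RR^d$ and a prior $\pi$ on target functions.
Norms, inner products, distances and closures of functions refer to $L^2(\mu)$.
We draw $f\sim\pi$ and, independently, i.i.d.\ inputs $x_1,\dots,x_n,\xq\sim\mu$.
With $y_i=f(x_i)$, the prompt is
\[
Z=\begin{bmatrix}1&\cdots&1&1\\ x_1&\cdots&x_n&\xq\\ \mathbf 0&\cdots&\mathbf 0&\mathbf 0\\ y_1&\cdots&y_n&0\end{bmatrix}.
\]
The number of rows is the \emph{width}, and the zero rows serve as scratch space.

\subsection{Transformer architecture}

A Transformer is a sequence of blocks, each made of a feed-forward layer and then an attention layer.
\begin{itemize}
\item \textsc{Attention layer:} With $M=\mathrm{diag}(\mathbf I_n,0)$, we set $\mathsf{attn}(Z)=Z+\frac1n\mathbf PZMZ^\top\mathbf QZ$.
Equivalently, every column is updated by
\begin{equation}\label{eq:attn}
z\mapsto z+\mathbf PG\mathbf Qz,\qquad G=\frac1n\sum_{i=1}^nz_iz_i^\top .
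\end{equation}
\item \textsc{Feed-forward layer:} Fix an activation $\nu:\RR^2\to\RR$.
A \emph{neuron} adds $\nu(a^\top z,b^\top z)$ to one row of every column $z$.
A layer applies any number of neurons, possibly none, in parallel to distinct rows.
Neurons neither read nor write the last row.
\end{itemize}
The choice $\nu(u,v)=uv$ is the bilinear layer of~\citep{sun}.
The choice $\sigma(u)v$ gives gated units such as SwiGLU~\citep{shazeer}, and $\sigma(u)$ gives ordinary neurons.

We compare Transformers with ordinary \emph{networks} having the same activation.
An architecture $\cA$ arranges $k$ neurons in $h$ layers.
Neuron $j$ outputs $s_j=\nu(u_j,v_j)$, where $u_j$ and $v_j$ are linear combinations of $1$, the coordinates of $x$, and the outputs of earlier layers.
The \emph{features} $\phi_b$ are $1,x[1],\dots,x[d],s_1,\dots,s_k$, and the output $g_\theta(x)$ is a linear combination of all of them.
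We call these $2k+1$ linear combinations \emph{ports}, and write $\theta[a,b]$ for the weight that port $a$ puts on feature $b$.
Thus $\theta\in\RR^W$ with $W\le(2k+1)(k+d+1)$.

Let $\cG_\cA=\{g_\theta:\theta\in\RR^W\}$.
Let $\cG_k$ be this set for the architecture with $k$ layers of one neuron each.
It contains every network with at most $k$ neurons.

\subsection{In-context learning objective}

The prediction $\hat y$ is minus the bottom-right entry of the final matrix, following the sign convention of~\citep{sun}.
The loss is $\cL_n(\TF)=\EE[(\hat y-f(\xq))^2]$.
The costs of learning and of computing are
\begin{align*}
N(\pi)&=\min\{N:\ \inf\cL_n(\TF)=0\text{ over all }n\text{ and all }\TF\text{ with at most }N\text{ neurons}\},\\
K(\pi)&=\min\{k:\ f\in\overline{\cG_k}\text{ almost surely}\}.
\end{align*}
We consider two settings.
\begin{itemize}
\item[(B)] \textbf{Bilinear.} Here $\nu(u,v)=uv$ and $\mu=\mathcal N(0,\mathbf I_d)$.
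The prior is any distribution on the space $\cP_p$ of polynomials of degree at most $p$ such that $\EE\exp(c\norm f^2)<\infty$ for some $c>0$.
\item[(A)] \textbf{Analytic.} Here $\nu$ is real analytic on $\RR^2$ and $\mu$ has compact support.
The target is a network $g_w$ whose weights $w$ have any compactly supported distribution.
\end{itemize}
Setting (B) includes all the polynomial tasks of~\citep{sun}.
In it, $K(\pi)$ is the real border nonscalar complexity of the targets.

\section{The Feed-Forward Cost of In-Context Learning}\label{sec:main}

\subsection{Limitations of Transformers with few neurons}

By \eqref{eq:attn}, attention acts linearly on the query column, so all nonlinear dependence on the query passes through neurons.

\begin{proposition}\label{prop:lower}
Let $\TF$ have $N$ neurons, with any activation, width and number of blocks.
For any fixed examples, the map $\xq\mapsto\hat y$ belongs to $\cG_N$.
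Hence $\cL_n(\TF)\ge\EE\,\dist(f,\cG_N)^2$ for every $n$.
\end{proposition}

The case $N=0$ is Proposition~1 of~\citep{sun}, and the proof in Appendix~\ref{app:basic} extends their argument.
The bound accounts only for evaluating the answer and ignores the work of finding it.
Our main result is that it is nevertheless tight up to a constant factor.

\subsection{Attention as a source of network weights}

Attention sees the examples only through Gram matrices, so neurons are also needed to expose information about the target.
A \emph{probe} is a network with fixed weights whose input is the pair $(x,y)$.
We write $\psi(x,y)$ for its vector of features, which includes $1$, $x$ and $y$.

\begin{lemma}\label{lem:program}
Let $\psi$ be a probe with $k'$ neurons in $h'$ layers, let $\cA$ have $k$ neurons in $h$ layers, and let $\vartheta$ be a polynomial map from matrices to $\RR^W$.
There is a Transformer with $k'+k$ neurons, located in $h'+h$ feed-forward layers, such that for every prompt
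\[
\hat y=g_{\vartheta(G_n)}(\xq),\qquad G_n=\frac1n\sum_{i=1}^n\psi(x_i,y_i)\psi(x_i,y_i)^\top .
\]
Its width is $d+O(k'+k+1)$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}.
It remains to find a small probe whose Gram matrix determines the target.

\subsection{Learning with five times as many neurons}

\begin{theorem}\label{thm:main}
Let $\cA$ have $k$ neurons in $h$ layers.
Assume either \textup{(A)} with architecture $\cA$, or \textup{(B)} with $f\in\overline{\cG_\cA}$ almost surely.
For every $\varepsilon>0$ there is a Transformer with $5k$ neurons, located in $3h$ feed-forward layers, such that $\cL_n(\TF)\le\varepsilon$ for all sufficiently large $n$.
In particular, every prior in setting \textup{(B)} satisfies
\[
K(\pi)\le N(\pi)\le5K(\pi).
\]
\end{theorem}

The number of neurons does not depend on $\varepsilon$ or on $d$, although the target has up to order $k(k+d)$ unknown weights.
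The full proof is in Appendices~\ref{app:identify} and~\ref{app:main}, and it has three steps.

\underline{Step 1:} The probe runs backpropagation.
Fix weights $\alpha$, and let $J_\alpha:\RR^W\to L^2(\mu)$ be the derivative of $\theta\mapsto g_\theta$ at $\alpha$.
Let $\delta_a(x)$ be the derivative of $g_\alpha(x)$ with respect to an additive perturbation of port $a$.
The chain rule gives
\begin{equation}\label{eq:product}
\frac{\partial g_\theta(x)}{\partial\theta[a,b]}\Big|_{\theta=\alpha}=\delta_a(x)\,\phi_b(x).
\end{equation}
The probe first computes the features of $g_\alpha$.
It then sets $\Delta_{\rm out}=y$ for the output port and goes through the layers backwards, computing for a fixed $\tau\ne0$
\begin{equation}\label{eq:back}
E_j=\sum_a\alpha[a,s_j]\Delta_a,\qquad
\Delta_{u_j}=\frac{\nu(u_j+\tau E_j,v_j)-s_j}{\tau},\qquad
\Delta_{v_j}=\frac{\nu(u_j,v_j+\tau E_j)-s_j}{\tau}.
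\end{equation}
The sum runs over the ports that read $s_j$.
This pass costs $2k$ neurons.
The quotients extend analytically to $\tau=0$, where $\Delta_a=y\delta_a$.
For bilinear neurons, $\Delta_{u_j}=E_jv_j$ and $\Delta_{v_j}=u_jE_j$, so $\Delta_a=y\delta_a$ for every $\tau$.

\underline{Step 2:} One gradient nearly identifies the target.
Write $f=f_w$, where $w\in\RR^m$ has law $\rho$.
In (A), $w$ is the weight vector, and in (B) it is the coefficient vector.
Define
\[
T_{\alpha,\tau}(w)=\big(\EE_x[\Delta_a(x,f_w(x))\,\phi_b(x)]\big)_{a,b}\in\RR^W .
\]
Then $T_{\alpha,0}(w)=J_\alpha^*f_w$.
Up to sign and a known vector, this is the gradient of $\frac12\norm{g_\theta-f_w}^2$ at $\theta=\alpha$.

\begin{lemma}\label{lem:identify}
Under the hypotheses of Theorem~\ref{thm:main}, for almost every $(\alpha,\tau)$ and then almost every $\beta\in\RR^W$, there is a Borel set $\Omega$ with $\rho(\Omega)=1$ such that for all $w,w'\in\Omega$,
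\[
T_{\alpha,\tau}(w)=T_{\alpha,\tau}(w')\ \text{ and }\ \inner{g_\beta}{f_w}=\inner{g_\beta}{f_{w'}}
\quad\Longrightarrow\quad f_w=f_{w'} .
\]
\end{lemma}

The idea is clearest in (A).
If $\alpha$ happened to equal the teacher's weights, the gradient would detect every infinitesimal change of the teacher's function, because $J_\alpha^*J_\alpha$ has the same kernel as $J_\alpha$.
This is a rank condition, and analyticity carries it from one $\alpha$ to almost all.
The gradient therefore leaves countably many candidates, and a second random network $g_\beta$ separates them.

\underline{Step 3:} The probe for $g_\alpha$, \eqref{eq:back} and $g_\beta$ has $4k$ neurons.
Attention converts its Gram matrix into weights for the target, and $k$ more neurons evaluate the resulting network on the query.

\section{Efficient Transformers and Finite Prompts}

Theorem~\ref{thm:main} controls neither the attention depth nor the prompt length.
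We now control both for linear classes, and the prompt length for general priors.
This section is in setting (B).

\subsection{Kernel regression without listing the features}\label{sec:linear}

Let $\cF$ be a finite-dimensional space of polynomials, and let $\bar x$ be the vector of values of a basis of $\cF$ at $x$.
The block of~\citep{sun} computes $\bar x$ and predicts
\begin{equation}\label{eq:kernel}
\hat y=\frac1n\sum_{i=1}^n\bar x_{\mathsf{query}}^\top\Gamma\bar x_i\,y_i .
\end{equation}
The next theorem needs only that the members of $\cF$ have small networks one at a time.
These networks need not share any neurons.

\begin{theorem}\label{thm:linear}
Suppose $\cF\subseteq\cG_\cA$, where $\cA$ has $k$ neurons in $h$ layers.
For every matrix $\Gamma$, some Transformer with $5k$ neurons, width $d+7k+4$ and at most $(2k+1)^2+3h+2$ blocks outputs \eqref{eq:kernel} on every prompt.
\end{theorem}

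The proof, in Appendix~\ref{app:linear}, first finds a \emph{single} weight vector $\alpha$ with $\cF\subseteq\operatorname{range}J_\alpha$.
By \eqref{eq:product}, every basis function is then a combination of the products $\delta_a\phi_b$.
The Gram matrix forms all these products at no cost in neurons.

For an orthonormal basis and $\Gamma=\mathbf I$, the predictor \eqref{eq:kernel} is an average of i.i.d.\ unbiased estimates of $f\in\cF$.
Hence every prior on $\cF$ has
\begin{equation}\label{eq:rate}
\cL_n(\TF)\le\EE\big[\,|\bar x|^2f(x)^2\big]/n .
\end{equation}

\subsection{Consistent Transformers pay for the linear span}\label{sec:span}

Call a Transformer \emph{consistent} if $\cL_n(\TF)\to0$ as $n\to\infty$, as in \eqref{eq:rate}.
This asks for more than Theorem~\ref{thm:main}, in which the Transformer may depend on $\varepsilon$.
Let $N_{\rm cons}(\pi)$ be the least number of neurons of a consistent Transformer.
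Let $K_{\rm span}(\pi)$ be the least $k$ such that $\cG_k$ contains the linear span of the support of $\pi$.

\begin{theorem}\label{thm:span}
If the support of $\pi$ is closed under multiplication by scalars in $[0,1]$, then
\[
\tfrac13K_{\rm span}(\pi)\le N_{\rm cons}(\pi)\le5K_{\rm span}(\pi).
\]
\end{theorem}

The lower bound follows by linearizing the Transformer at the zero target (Appendix~\ref{app:span}).
So among consistent Transformers of any depth and width, the one in Theorem~\ref{thm:linear} is optimal within a factor of $15$.
The two notions of learning can have very different costs.

\begin{corollary}\label{cor:poly}
Fix $p\ge2$ and let $d$ grow.
\begin{enumerate}
\item If $f\in\cP_p$ has i.i.d.\ standard normal coefficients, then $N(\pi)$ and $N_{\rm cons}(\pi)$ are both $\Theta(d^{\lceil p/2\rceil})$.
\item If $f(x)=c\,(\xi^\top x)^p$, with $c\sim\mathcal N(0,1)$ and $\xi$ an independent uniform unit vector, then $N(\pi)\le10\log_2p$, while $N_{\rm cons}(\pi)=\Theta(d^{\lceil p/2\rceil})$.
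\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:poly}.

\begin{remark}
Sun et al.\ ask how features should be allocated to layers.
If the prediction lies in the span of $1$, $x$ and $N$ prompt-independent neuron outputs, then vanishing loss on the first task requires $N\ge\binom{d+p}{p}-d-1$.
In terms of neurons, every such allocation is therefore suboptimal by a factor of order $d^{\lfloor p/2\rfloor}$.
\end{remark}

\subsection{Finite prompts and approximate targets}\label{sec:finite}

We now drop the assumption that small networks approximate the targets arbitrarily well.

\begin{theorem}\label{thm:finite}
Let $\pi$ be any prior on $\{f\in\cP_p:\norm f\le1\}$, let $\cA$ have $k\ge1$ neurons in $h$ layers, and let $0<\varepsilon\le1/2$.
Put $\lambda=\log((k+d)/\varepsilon)$.
There are a prompt length $n$ and a Transformer with $N$ neurons such that
\[
n=O_p\Big(\frac{k(k+d)(h+\lambda)}{\varepsilon^2}\Big),\qquad
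N=O_p\Big(\frac{\sqrt{k(k+d)(h+\lambda)}}{\varepsilon}+d\lambda^2\Big),
\]
and $\cL_n(\TF)\le\EE\,\dist(f,\cG_\cA)^2+\varepsilon$.
\end{theorem}

For $k\ge d$, polylogarithmic $h$ and constant $\varepsilon$, this is a converse to Proposition~\ref{prop:lower} at every level of approximation error, with a polylogarithmic overhead in neurons.
In the proof (Appendix~\ref{app:finite}), the probe packs a rounded copy of each input into one number.
Another $O(\sqrt n)$ neurons then reveal the whole rounded sample to the attention layers.

\section{Conclusion and Future Work}

With linear attention, the number of feed-forward neurons needed for ICL is set by the complexity of one target.
The same amount of nonlinear computation that evaluates a target suffices, up to a constant, to identify it.
Linear structure enters when one fixed Transformer must be consistent, and then the relevant quantity is the complexity of the hardest function in the span.

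Several questions remain.
We do not know the best constant in Theorem~\ref{thm:main}, or whether the theorem holds for ReLU neurons.
It would also be useful to know which nonlinear classes admit $O(k)$ neurons together with polynomially many attention layers, and whether trained models use their feed-forward layers for a backward pass.

\appendix

\section{Proofs of Proposition~\ref{prop:lower} and Lemma~\ref{lem:program}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The matrix $G$ in \eqref{eq:attn} involves only the first $n$ columns.
By induction, these columns and all the Gram matrices do not depend on $\xq$.

We claim that each entry of the query column is a linear combination of $1$, the coordinates of $\xq$, and the values that earlier neurons took on the query column, with coefficients that are polynomials in the earlier Gram matrices.
This holds for the prompt.
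An attention layer multiplies the column by $\mathbf I+\mathbf PG\mathbf Q$, which preserves the claim.
A neuron applies $\nu$ to two such combinations and adds the result to one entry, which also preserves it.
Thus $\xq\mapsto\hat y$ is a network with $N$ neurons.
The loss bound follows by conditioning on $f$ and the examples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
The weights $\mathbf P=c\,e_te_a^\top$ and $\mathbf Q=e_be_s^\top$ perform the update
\begin{equation}\label{eq:op}
z[t]\leftarrow z[t]+c\,G_{ab}\,z[s]
\end{equation}
on every column.
The first row is constant, so $G_{11}=1$.
Hence \eqref{eq:op} can add a fixed multiple of one row to another, and with $s=t$ it can clear a row.

Copy the labels to a scratch row, and compute the probe's neurons in fresh rows with $h'$ feed-forward layers.
We never modify the rows holding $\psi$ again, so $G_n$ is a submatrix of every later Gram matrix.

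Apply \eqref{eq:op} repeatedly, alternating between two scratch rows and clearing each after use.
This multiplies any row by any monomial in the entries of $G_n$.
Summing over monomials gives the update $z[t]\leftarrow z[t]+q(G_n)z[s]$ for any polynomial $q$, where $t\ne s$ and row $t$ does not hold $\psi$.

Now evaluate $g_{\vartheta(G_n)}$ one layer at a time.
These updates write the ports of the layer into fresh rows, and one feed-forward layer then applies its neurons.
Finally, subtract the output port from the last row.
The query's last entry was $0$, so $\hat y=g_{\vartheta(G_n)}(\xq)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:identify}}\label{app:identify}

The map $(\alpha,\tau,w)\mapsto T_{\alpha,\tau}(w)$ is real analytic everywhere, including at $\tau=0$.
In (B) it is a polynomial.
In (A), write $\Delta_{u_j}=E_j\int_0^1\partial_1\nu(u_j+t\tau E_j,v_j)\,dt$, and similarly for $\Delta_{v_j}$.
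Then $T$ is the integral of a jointly analytic function against a compactly supported measure.
For the same reasons, $F(w)=f_w$ is a smooth map into $L^2(\mu)$, and $\beta\mapsto\inner{g_\beta}{f}$ is analytic for each $f\in L^2(\mu)$.

We also use the \emph{Jacobian criterion}: if the Jacobian of $j$ real polynomials has rank less than $j$ everywhere, then they satisfy a nonzero polynomial relation.

\paragraph{Step 1: Decomposing the prior.}
A \emph{$j$-patch} is the image of an open ball of $\RR^j$ under an analytic embedding into $\RR^m$.
A $0$-patch is a point.

The zero set of a nonzero analytic function on a $j$-patch is covered by countably many $(j-1)$-patches.
Indeed, at each zero, some partial derivative of order at least $0$ vanishes and has nonzero gradient, so the implicit function theorem applies to it.

For $j=0,\dots,m$ in turn, choose a countable union $U_j$ of $j$-patches that maximizes $\rho(U_0\cup\dots\cup U_j)$.
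The maximum is attained by the union of a maximizing sequence, and it equals $1$ for $j=m$.
For each patch $\mathcal M$ used in $U_j$, let $\rho_{\mathcal M}$ be the restriction of $\rho$ to $\mathcal M\setminus(U_0\cup\dots\cup U_{j-1})$.
Discard the patches with $\rho_{\mathcal M}=0$.

A Borel set that is null for every $\rho_{\mathcal M}$ is $\rho$-null.
By the maximality of $U_{j-1}$, the measure $\rho_{\mathcal M}$ vanishes on all $(j-1)$-patches.
Therefore
\begin{equation}\label{eq:null}
\text{the zero set of a nonzero analytic function on $\mathcal M$ is $\rho_{\mathcal M}$-null.}
\end{equation}

\paragraph{Step 2: One choice of weights has full rank.}
Fix a $j$-patch $\mathcal M$, and let $r$ be the largest rank of the derivative of $F|_{\mathcal M}$, attained at $w_0$.
We claim that for some $\alpha$, the derivative of $T_{\alpha,0}|_{\mathcal M}=J_\alpha^*F|_{\mathcal M}$ has rank $r$ at $w_0$.
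We may assume $r\ge1$.

In (A), take $\alpha=w_0$.
The derivative is the restriction of $J_\alpha^*J_\alpha$ to the tangent space of $\mathcal M$.
It has rank $r$ because $\ker J_\alpha^*J_\alpha=\ker J_\alpha$.

In (B), identify $w$ with $f_w$, so that $r=j$.
Let $L\subset L^2(\mu)$ be the tangent space of $\mathcal M$ at $w_0$, and let $\Pi_L$ be the orthogonal projection onto it.
Suppose the claim fails.
Then $\Pi_LJ_\alpha$, which is the adjoint of $J_\alpha^*|_L$, has rank less than $j$ for every $\alpha$.
The map $\theta\mapsto\Pi_Lg_\theta$ is polynomial, so the Jacobian criterion gives a nonzero polynomial $q$ on $L$ such that $q\circ\Pi_L$ vanishes on $\cG_\cA$.
By continuity it vanishes on $\overline{\cG_\cA}$, and hence $\rho_{\mathcal M}$-almost everywhere.
But $\Pi_L|_{\mathcal M}$ is a local diffeomorphism at $w_0$, so $q\circ\Pi_L$ is a nonzero analytic function on $\mathcal M$.
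This contradicts \eqref{eq:null}, since $\rho_{\mathcal M}\ne0$.

\paragraph{Step 3: Countably many candidates remain.}
Let $D_{\mathcal M}(\alpha,\tau,w)$ be the sum of squares of the $r\times r$ minors of the derivative of $T_{\alpha,\tau}|_{\mathcal M}$, in the coordinates of the patch.
If $r=0$, put $D_{\mathcal M}=1$.
By Step~2, the analytic function $D_{\mathcal M}(\cdot,\cdot,w_0)$ is nonzero, so it is nonzero almost everywhere.
There are countably many patches.
Hence for almost every $(\alpha,\tau)$, the function $D_{\mathcal M}(\alpha,\tau,\cdot)$ is not identically zero for any $\mathcal M$.
Fix such a pair and write $T=T_{\alpha,\tau}$.
By \eqref{eq:null}, the derivative of $T|_{\mathcal M}$ has rank at least $r$ on a relatively open set $\mathcal M'\subseteq\mathcal M$ of full $\rho_{\mathcal M}$-measure.

Differentiating under the integral gives
\[
(dT\,\dot w)_{a,b}=\EE_x\big[\partial_y\Delta_a(x,f_w(x))\,(dF\,\dot w)(x)\,\phi_b(x)\big],
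\]
so $\ker dF\subseteq\ker dT$.
On the tangent spaces of $\mathcal M'$, both maps therefore have rank exactly $r$ and the same kernel.
By the constant rank theorem, each point of $\mathcal M'$ has a neighborhood in $\mathcal M'$ in which the level sets of $T$ are connected submanifolds tangent to this kernel.
The map $F$ is constant on each of these level sets.

Cover each $\mathcal M'$ by countably many compact subsets of such neighborhoods, and intersect them with the closed set $\{w:f_w\in\overline{\cG_\cA}\}$.
We obtain compact sets $C_1,C_2,\dots$ whose union $\Omega_0$ has probability one, such that $T(w)$ determines $f_w$ within each $C_i$.
Thus for every $w\in\Omega_0$, the set
\[
\mathcal R(w)=\{f_{w'}:w'\in\Omega_0,\ T(w')=T(w)\}\setminus\{f_w\}
\]
is countable.

\paragraph{Step 4: One more measurement separates them.}
Let $w\in\Omega_0$ and $f'\in\mathcal R(w)$.
The analytic function $\beta\mapsto\inner{g_\beta}{f_w-f'}$ is not identically zero.
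Otherwise $f_w-f'$ would be orthogonal to $\overline{\cG_\cA}$, which contains both $f_w$ and $f'$, and so $f_w=f'$.
It follows that every $w$-section of
\[
\mathcal B=\{(w,\beta)\in\Omega_0\times\RR^W:\ \inner{g_\beta}{f_w-f'}=0\text{ for some }f'\in\mathcal R(w)\}
\]
is Lebesgue-null.
The set $\mathcal B$ is Borel, because it is the projection of a $\sigma$-compact set of triples $(w,w',\beta)$.
By Fubini's theorem, its $\beta$-section is $\rho$-null for almost every $\beta$.
Removing that section from $\Omega_0$ gives $\Omega$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:program} requires a polynomial decoder, so we first show that a measurable decoder can be replaced by a polynomial one.

\begin{lemma}\label{lem:dense}
Let $V$ be a random vector, jointly distributed with $f\sim\pi$.
In \textup{(A)}, assume that $V$ is bounded.
In \textup{(B)}, assume that $V$ has all moments, and that some polynomial $S=S(V)\ge0$ has a finite exponential moment and is such that $V$ is bounded on each event $\{S\le t\}$.
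Then for every bounded Borel map $\vartheta_0$ and every $\varepsilon>0$, there is a polynomial map $\vartheta$ with
\[
\EE\norm{g_{\vartheta(V)}-f}^2\le\EE\norm{g_{\vartheta_0(V)}-f}^2+\varepsilon .
\]
\end{lemma}

\begin{proof}
In (A), the theorems of Lusin and Weierstrass give polynomials that are uniformly bounded on the support of $V$ and converge to $\vartheta_0$ in probability.
Bounded convergence finishes the proof.

In (B), $g_\theta$ is a polynomial in $\theta$, of some degree $\ell\ge1$.
For $\theta_0$ in a bounded set, $\norm{g_\theta-g_{\theta_0}}\le C(|\theta-\theta_0|+|\theta-\theta_0|^\ell)$.
So it suffices to show that polynomials are dense in $L^{2\ell}$ of the law of $V$.

Let $\chi(V)$ belong to the dual space and annihilate all polynomials.
For a polynomial $q$, consider the signed measure $I\mapsto\EE[\chi(V)q(V)\mathbf 1\{S\in I\}]$ on $\RR$.
All its moments vanish, and by H\"older's inequality it has a finite exponential moment.
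Its Fourier transform is thus analytic in a strip, with all derivatives zero at the origin, so the measure is zero.
Hence $\EE[\chi(V)q(V)\mathbf 1\{S\le t\}]=0$ for all $q$ and $t$.
Since $V$ is bounded on $\{S\le t\}$, the Weierstrass theorem gives $\chi(V)=0$ almost surely on that event.
Letting $t\to\infty$ and applying the Hahn--Banach theorem proves density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\alpha$, $\beta$, $\tau\ne0$ and $\Omega$ from Lemma~\ref{lem:identify}.
Let the probe compute $g_\alpha$ and $g_\beta$ in parallel and then run \eqref{eq:back}.
It has $4k$ neurons in $2h$ layers.
Its population Gram matrix $G(w)=\EE_x[\psi(x,f_w(x))\psi(x,f_w(x))^\top]$ is continuous in $w$.
Both statistics of Lemma~\ref{lem:identify} are linear functions of $G(w)$, so $G(w)$ determines $f_w$ on $\Omega$.

Choose a compact set $C\subseteq\Omega$ with $\EE[\norm{f_w}^2\mathbf 1\{w\notin C\}]\le\varepsilon/4$.
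A continuous surjection between compact metric spaces is a quotient map, so there is a continuous map $H$ on $G(C)$ with $H(G(w))=f_w$ for $w\in C$.
The same identity holds for every $w\in\Omega$ with $G(w)\in G(C)$.

The image of $H$ is a compact subset of $\overline{\cG_\cA}$.
Cover it by finitely many balls of radius $\sqrt\varepsilon/2$ with centers $g_{\theta_1},g_{\theta_2},\dots$.
For $V\in G(C)$, let $\vartheta_0(V)$ be the first $\theta_i$ whose ball contains $H(V)$.
Otherwise let $\vartheta_0(V)=0$, which gives the zero function.
Then $\EE\norm{g_{\vartheta_0(G(w))}-f_w}^2\le\varepsilon/2$.

Lemma~\ref{lem:dense} applies to $V=G(w)$.
In (A) this matrix is bounded.
In (B) it is a polynomial in $w$, and we take $S$ to be its entry $\EE_x[y^2]=\norm{f_w}^2$.
We obtain a polynomial $\vartheta$ with $\EE\norm{g_{\vartheta(G(w))}-f_w}^2\le3\varepsilon/4$.

Lemma~\ref{lem:program} now gives a Transformer with $5k$ neurons in $3h$ layers and loss $\EE\norm{g_{\vartheta(G_n)}-f_w}^2$.
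By the law of large numbers, $G_n\to G(w)$ almost surely.
The integrands are bounded in (A).
In (B) they are polynomials in $(G_n,w)$, whose moments are bounded uniformly in $n$ by Jensen's inequality.
They are therefore uniformly integrable, and $\lim_n\cL_n(\TF)\le3\varepsilon/4$.

This proves $N(\pi)\le5K(\pi)$.
Conversely, if $N$ neurons permit arbitrarily small loss, then Proposition~\ref{prop:lower} gives $\dist(f,\cG_N)=0$ almost surely, so $K(\pi)\le N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\paragraph{Step 1: One tangent space contains $\cF$.}
The set $X=\{\theta:g_\theta\in\cF\}$ is real algebraic, so it is a finite union of smooth submanifolds of $\RR^W$~\citep{bcr}.
By hypothesis, $\theta\mapsto g_\theta$ maps $X$ onto $\cF$.
By Sard's theorem, the critical values of its restriction to each submanifold form a null set in $\cF$.
So one restriction has surjective derivative at some point $\alpha$, and $\cF\subseteq\operatorname{range}J_\alpha$.

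Hence $\bar x=C^\top\nabla_\theta g_\alpha(x)$ for a constant matrix $C$.
Put $B=C\Gamma C^\top$.
By \eqref{eq:product}, the prediction \eqref{eq:kernel} equals $(J_\alpha\eta)(\xq)$, where
\begin{equation}\label{eq:eta}
\eta[a,b]=\sum_{a',b'}B_{ab,a'b'}\cdot\frac1n\sum_{i=1}^ny_i\,\delta_{a'}(x_i)\,\phi_{b'}(x_i).
\end{equation}

\paragraph{Step 2: Forward and backward passes.}
One attention layer copies the labels to a scratch row, which is $\Delta_{\rm out}$.
The forward pass of $g_\alpha$ takes $k$ neurons in $h$ layers.
The backward pass $\Delta_{u_j}=E_jv_j$, $\Delta_{v_j}=u_jE_j$ takes $2k$ neurons in $h$ layers.
Each $\phi_b$ and each $\Delta_a=y\delta_a$ now occupies a row, so the averages in \eqref{eq:eta} are entries of the Gram matrix.

\paragraph{Step 3: Applying the preconditioner.}
Reserve a row $t_a$ for each port $a$.
For each pair of ports $(a,a')$, use one attention layer with $\mathbf P=e_{t_a}e_{\Delta_{a'}}^\top$ and $\mathbf Q[\phi_{b'},\phi_b]=B_{ab,a'b'}$, all other entries being zero.
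After these $(2k+1)^2$ layers, row $t_a$ holds $\sum_b\eta[a,b]\phi_b$.

\paragraph{Step 4: The directional derivative.}
Let a dot denote differentiation of the network at $\alpha$ in the direction $\eta$, and let $\ell_a$ be the value of port $a$.
Then
\begin{equation}\label{eq:forward}
\dot\ell_a=\sum_b\eta[a,b]\phi_b+\sum_j\alpha[a,s_j]\dot s_j,\qquad
\dot s_j=\dot u_jv_j+u_j\dot v_j .
\end{equation}
The first sum is stored in row $t_a$, so this recursion takes $2k$ neurons with fixed weights in $h$ layers.
At the output port it gives $J_\alpha\eta$.
One more attention layer subtracts this fixed combination of rows from the last row, using $G_{11}=1$.

The rows used are the constant, the $d$ inputs, the label and its copy, $5k$ neuron outputs and the $2k+1$ rows $t_a$.
Their total is $d+7k+4$.
Giving each layer above its own block uses $(2k+1)^2+3h+2$ blocks. \qed

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}

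Let $\cF$ be the span of the support of $\pi$.
The upper bound follows from Theorem~\ref{thm:linear} and \eqref{eq:rate}.

For the lower bound, let $\TF$ be consistent with $N$ neurons.
At every layer, the $i$th column is a polynomial in $(x_i,y_i)$ whose coefficients are polynomials in the earlier Gram matrices.
By induction, every Gram matrix is a polynomial, not depending on $n$, in a finite vector $\mathbf m_n$ of empirical moments of the pairs $(x_i,y_i)$.
The proof of Proposition~\ref{prop:lower} then gives $\hat y=g_{\vartheta(\mathbf m_n)}(\xq)$ for an $N$-neuron architecture and a polynomial map $\vartheta$.

Almost surely, $\mathbf m_n$ converges to the vector $\mathbf m(f)$ of population moments, which is a polynomial function of $f\in\cP_p$.
By consistency and Fatou's lemma, $g_{\vartheta(\mathbf m(f))}=f$ almost surely.
By continuity, this holds on the whole support.
For $f$ in the support, we therefore have
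\[
g_{\vartheta(\mathbf m(tf))}=tf\qquad\text{for all }t\in[0,1].
\]
Differentiating at $t=0$ shows that $f\in\operatorname{range}J_\alpha$, where $\alpha=\vartheta(\mathbf m(0))$ does not depend on $f$.
Hence $\cF\subseteq\operatorname{range}J_\alpha$.

For fixed $\eta$, the forward pass and the recursion \eqref{eq:forward} compute $J_\alpha\eta$ with $3N$ neurons.
Thus $\cF\subseteq\cG_{3N}$. \qed

\section{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

Put $r=\lceil p/2\rceil$.
The monomials of degree at most $r$ can be computed with at most one neuron each.
Any $f\in\cP_p$ is a sum, over these monomials, of the monomial times a linear combination of them.
So $\cP_p\subseteq\cG_k$ for $k=2\binom{d+r}{r}$.

Conversely, suppose $\overline{\cG_k}$ contains all homogeneous polynomials of degree $p$.
Write $[g]_i$ for the homogeneous part of $g$ of degree $i$.
The polynomial map $\theta\mapsto[g_\theta]_p$ has dense image, so by the Jacobian criterion its derivative is surjective at some $\alpha$.
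Let $U_i=\operatorname{span}_a[\delta_a]_i$ and $V_i=\operatorname{span}_b[\phi_b]_i$.
By \eqref{eq:product}, the range of the derivative lies in the span of the products $U_iV_{p-i}$ for $0\le i\le p$.

Both $U_i$ and $V_i$ have dimension at most $d^i$.
Moreover, $\dim U_i\le2k$ for $i\ge1$ because $\delta_{\rm out}=1$, and $\dim V_i\le k$ for $i\ge2$.
If $i\ge r$, then $p-i\le\lfloor p/2\rfloor$.
If $i<r$, then $i\le\lfloor p/2\rfloor$ and $p-i\ge2$.
In both cases $\dim U_i\cdot\dim V_{p-i}\le2kd^{\lfloor p/2\rfloor}$.
Therefore
\[
\frac{d^p}{p!}\le\binom{d+p-1}{p}\le2(p+1)\,k\,d^{\lfloor p/2\rfloor},
\qquad\text{so}\qquad k\ge\frac{d^{r}}{2\,(p+1)!}.
\]

The first prior has support $\cP_p$, so $K(\pi)$ and $K_{\rm span}(\pi)$ are both $\Theta(d^r)$.
The support of the second prior spans the homogeneous polynomials of degree $p$, so $K_{\rm span}(\pi)=\Theta(d^r)$, while repeated squaring gives $K(\pi)\le2\log_2p$.
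Both supports are closed under scaling.
Theorems~\ref{thm:main} and~\ref{thm:span} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We prove the bound with $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling $\varepsilon$.
Implicit constants may depend on $p$.
We use three standard facts.
\begin{itemize}
\item \emph{Warren's bound}, in the form of~\citep{goldberg}: $s$ polynomials of degree at most $\ell$ in $W$ variables realize at most $(8e\ell s)^W$ sign patterns in $\{-1,0,1\}^s$.
\item \emph{Gaussian hypercontractivity}~\citep{janson}: $\norm q_{L^4}\le3^{p/2}\norm q$ for $q\in\cP_p$.
\item \emph{Median of means}~\citep{lugosi}: if $\sigma\ge\varepsilon$ and $\delta\le1/2$, then $O(\sigma^2\varepsilon^{-2}\log(1/\delta))$ i.i.d.\ samples of variance at most $\sigma^2$ suffice to estimate their mean within $\varepsilon$, with probability at least $1-\delta$.
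\end{itemize}

\paragraph{Step 1: A finite set of candidates.}
Let $\cU=\{g\in\cG_\cA:\norm g=1\}$.
Since $\cG_\cA$ is closed under scaling,
\begin{equation}\label{eq:cone}
\dist(f,\cG_\cA)^2=\norm f^2-\sup_{g\in\cU}\inner fg^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\cP_p$, whose dimension is $m\le(d+1)^p$.
The orthonormal coordinates of $\Pi g_\theta$ are polynomials in $\theta$ of degree less than $2^{h+1}$.
Compare each coordinate with every multiple of $\varepsilon/\sqrt m$ in $[-1,1]$, and keep one element of $\cU$ for each sign pattern that occurs in $\cU$.
This gives a set $\cC\subseteq\cU$ such that every $g\in\cU$ has some $g'\in\cC$ with $\norm{\Pi(g-g')}\le\varepsilon$.
By Warren's bound, $\log|\cC|=O(W(h+\lambda))$.
Take $n=\lceil C_pW(h+\lambda)/\varepsilon^2\rceil$ with $C_p$ sufficiently large.
Since $h\le k$, we have $\log n=O(\lambda)$.

\paragraph{Step 2: Rounding the inputs.}
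Choose $R=O(\sqrt\lambda)$, with $R\ge2$, so that the complement of $[-R,R]^d$ has measure at most $\min\{\varepsilon/(2n),\ \varepsilon^4/(4\cdot9^p)\}$.
Inside the cube, write each coordinate as $R\cos\omega$, and divide the range $[0,\pi]$ of $\omega$ into $2^B$ equal intervals.
This partitions the cube into cells, and the complement of the cube is one more cell.

Let $\bar f$ be the conditional expectation of $f$ given the cell.
The outer cell contributes at most $\varepsilon^2/2$ to $\norm{f-\bar f}^2$, by Cauchy--Schwarz and hypercontractivity.
The orthonormal Hermite coefficients of $f$ are at most $1$ in absolute value, so $f$ varies by at most $(dR)^{O(1)}2^{-B}$ on each inner cell.
Thus some $B=O(\lambda)$ ensures $\norm{f-\bar f}\le\varepsilon$.

\paragraph{Step 3: Packing the cell into one number.}
For each coordinate $x[i]$, put $c_0=x[i]/R$ and $c_{j+1}=2c_j^2-1$, so that $c_j=\cos(2^j\omega)$ inside the cube.
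When $c_0,\dots,c_{B-1}$ are nonzero, their signs determine the interval containing $\omega$.

Let $\gamma=\varepsilon/(4ndBR)$.
Call $x$ \emph{regular} if it lies in the cube and all $dB$ of these numbers have absolute value at least $\gamma$.
The density of $\omega$ is at most $R/\sqrt{2\pi}$, and the set $\{\omega\in[0,\pi]:|\cos(2^j\omega)|<\gamma\}$ has length at most $\pi\gamma$.
So all $n$ examples are regular except with probability at most $\varepsilon/2+2ndBR\gamma=\varepsilon$.

The odd map $A(c)=c(3-c^2)/2$ costs two neurons and maps $[0,1]$ increasingly onto itself.
It satisfies $A(c)\ge\frac{11}8c$ on $[0,\frac12]$ and $1-A(c)\le\frac32(1-c)^2$ on $[0,1]$.
For regular $x$, therefore, $O(\log(1/\gamma)+\log(dB))=O(\lambda)$ iterations turn our $dB$ numbers into values $b_1,\dots,b_{dB}$ within $2^{-dB-1}$ of their signs.

Put $t(x)=\sum_{i=1}^{dB}2^ib_i$.
Distinct sign vectors give sums at least $4$ apart, and the error is at most $1$.
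Hence $t(x)$ determines the cell of a regular $x$.
The function $t$ is a nonconstant polynomial, computed with $O(d\lambda^2)$ neurons.

\paragraph{Step 4: Reading the sample from the Gram matrix.}
Let $r=\lfloor\sqrt n\rfloor+1$.
With at most $3r$ more neurons, the probe computes $t^a$, $t^{ra}$ and $yt^a$ for $0\le a<r$.
Write $t_i=t(x_i)$.
The Gram matrix $G_n$ then determines
\[
\sum_{i=1}^nt_i^j\quad\text{and}\quad\sum_{i=1}^ny_it_i^j\qquad\text{for }0\le j\le n .
\]
By Newton's identities, the first sums determine the multiset of the $t_i$.
These values are almost surely distinct, so the second sums determine the matching labels through a Vandermonde system.
Thus the unordered sample $\{(t_i,y_i)\}$ is almost surely a Borel function of $G_n$.

\paragraph{Step 5: Choosing a network.}
Consider first an ideal procedure that knows the true cells.
It orders the examples at random and draws each $\tilde x_i$ independently from $\mu$ conditioned on the cell of $x_i$.
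Given $f$, the pairs $(\tilde x_i,y_i)$ are i.i.d., and $\tilde x_i\sim\mu$.

For $g\in\cC$, the variable $y_i\cdot(\Pi g)(\tilde x_i)$ has mean $\inner{\bar f}{\Pi g}$, which is within $\varepsilon$ of $\inner f{\Pi g}=\inner fg$.
Its second moment is at most $\norm f_{L^4}^2\norm{\Pi g}_{L^4}^2\le9^p$.
Let $\hat c_g$ be its median-of-means estimate, clipped to $[-1,1]$.
By the choice of $n$, with probability at least $1-\varepsilon$,
\[
|\hat c_g-\inner fg|\le2\varepsilon\qquad\text{for all }g\in\cC .
\]

The procedure picks $\hat g\in\cC$ maximizing $|\hat c_g|$ and outputs $\hat c_{\hat g}\hat g\in\cG_\cA$.
On the event above, $|\inner f{\hat g}|\ge\sup_{g\in\cU}|\inner fg|-5\varepsilon$.
By \eqref{eq:cone},
\[
\norm{f-\hat c_{\hat g}\hat g}^2=\norm f^2-\inner f{\hat g}^2+(\hat c_{\hat g}-\inner f{\hat g})^2
\le\dist(f,\cG_\cA)^2+10\varepsilon+4\varepsilon^2 .
\]
In every case the squared error is at most $4$.

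The actual procedure decodes the cells from $G_n$ as in Steps~3 and~4.
It can be coupled to agree with the ideal one whenever all examples are regular.
Its expected squared error is therefore at most $\EE\,\dist(f,\cG_\cA)^2+O(\varepsilon)$.
Fixing the auxiliary randomness at a value no worse than average gives a Borel decoder $\vartheta_0(G_n)$ with the same guarantee.
This decoder is bounded, since it selects one of finitely many weight vectors and scales the output weights by a number in $[-1,1]$.

Finally, apply Lemma~\ref{lem:dense} with $V=G_n$ and $S=\frac1n\sum_i|x_i|^2$.
The quantity $S$ is a sum of entries of $G_n$ and has a finite exponential moment.
Since $\norm f\le1$, the matrix $G_n$ has all moments and is bounded on each event $\{S\le t\}$.
Lemma~\ref{lem:program} then gives a Transformer with the required loss and $k+3r+O(d\lambda^2)$ neurons. \qed

\end{document}
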